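# Balanced Random Binning: Bins of Equal Volume and Sharp Bin Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Binning (RB) writes the Laplacian kernel as the probability that two points share a bin of a random grid. Wu, Yen, Chen and Yan explain its efficiency through the load of the heaviest bin and the number $\kappa$ of non-empty bins. Both depend on the volume of a bin, whose relative variance is exponential in the dimension $d$. We ask whether the kernel forces this imbalance, and show that it does not. We construct a random partition of $\mathbb R^d$ whose collision probability is exactly the Laplacian kernel and in which *every bin has exactly the same volume*. For data of bounded density, its worst-case convergence constant is within a factor $1/(1-2^{-d})$ of the best possible for any partition. It matches the guarantee of RB with about $(3/2)^d$ times fewer partitions and, on large domains, $3^d$ times fewer features. We then determine how far $\kappa$ can vary on arbitrary data. For every partition with this kernel, $\kappa$ lies between the magnitude of the data and $(1+\sqrt2)^d$ times the magnitude. RB attains the base $1+\sqrt2$, our partition has base below $2.1$, and no data-independent partition has a base below the golden ratio.

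## 1. Introduction

Training a kernel machine on $N$ samples involves a dense $N\times N$ matrix, so large problems are solved through an approximation of the kernel. Random features [12] give one that can be drawn before the data are seen. The Random Binning (RB) map draws $R$ grids and records the bin of each sample in each grid. The resulting matrix has $R$ non-zeros per row and one column per non-empty bin.

Wu et al. [14] analyzed RB as a block coordinate descent. Their convergence rate depends on the fraction $\nu$ of the data in the heaviest bin, and their parallel speedup depends on the number of non-empty bins per grid. These are statistics of the partition, whereas the kernel only prescribes how often *pairs* of points collide.

Several other partitions have the Laplacian kernel, including the Mondrian process [2] and grids with Poisson cuts [1]. Related constructions cover Pólya kernels [4] and other exponential kernels [6, 11]. Kapralov et al. [7] proved spectral guarantees for weighted grids, with a matching lower bound for RB on worst-case data. Balanced bins have been studied in near-neighbor search, through lattices [3] and learned partitions [5], but without a prescribed kernel. The published partitions for the Laplacian kernel have boxes as bins. As we recall in Section 2, this forces the bin of a given point to have a volume of relative variance $(3/2)^d-1$.

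This leads to our question: *how much of the size and the number of bins is dictated by the kernel, and can all bins be equally large?* We make three contributions.

First, we construct *Balanced Binning* (BB), which has exactly the Laplacian kernel and bins of a single, deterministic volume (Theorem 1). In each coordinate a bin consists of two intervals. The difficulty is to make such sets tile the line with the right statistics.

Second, we show that balance gives nearly the optimal constant in the $O(1/R)$ rate for data of bounded density (Theorem 2). The constant is at most $2^d$ for BB and at least $2^d-1$ for every partition. For RB and the Mondrian process it is at least $3^d-2^d$.

Finally, we bound the number of non-empty bins of every partition on every data set in terms of the kernel matrix alone, with the sharp exponential base $1+\sqrt2$ (Theorems 3 and 4). As a by-product, Meckes' theorem that magnitude determines Minkowski dimension [10] extends from Euclidean space to $\ell_1^d$.

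## 2. Random Partitions as Kernel Approximation

### 2.1 Learning with the Laplacian Kernel

We scale the bandwidth to $1$, so that $k(x,x')=\exp(-\|x-x'\|_1)$. The Fourier transform of $k$ is $\prod_j 2/(1+\omega_j^2)$. Hence its RKHS $\mathcal H$ has the norm
$$
\|f\|_{\mathcal H}^2=2^{-d}\sum_{S\subseteq[d]}\|\partial_Sf\|_{L^2}^2,\qquad \partial_S=\prod_{j\in S}\partial_j, \tag{1}
$$
and $C_c^\infty(\mathbb R^d)$ is dense in $\mathcal H$. We consider the objective
$$
F(f)=\frac\lambda2\|f\|_{\mathcal H}^2+E_{x,y}\,L(f(x),y).
$$
The loss $L\ge0$ is convex in its first argument, has a $\beta$-Lipschitz derivative, and satisfies $E\,L(0,y)<\infty$.

### 2.2 Binning Schemes

**Definition 1.** A *scheme* is a jointly measurable random partition $\Pi$ of $\mathbb R^d$ into countably many Borel sets, called bins, such that any two points $x,x'$ share a bin with probability $k(x,x')$. It is *stationary* if its law is translation invariant. It is a *box scheme* if it is stationary and its bins are axis-parallel boxes. For finite $X\subset\mathbb R^d$, let $\kappa(X)$ be the expected number of bins that meet $X$.

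Given $R$ independent copies of $\Pi$, let $z(x)$ list the indicators of all their bins, divided by $\sqrt R$. One then minimizes
$$
F_R(w)=\frac\lambda2\|w\|^2+E_{x,y}\,L(w^Tz(x),y).
$$
On a data set $X$, the expected number of features in use is $\kappa(X)R$.

Let $V$ be the volume of the bin containing the origin. Every scheme has $E[V]=\int k(0,t)\,dt=2^d$. A stationary scheme has $E[1/V]$ bins per unit volume. By Jensen's inequality this is at least $2^{-d}$, with equality exactly when $V$ is constant.

In a box scheme the origin is uniformly placed in its bin, given the side lengths $\delta_1,\dots,\delta_d$. Thus $k(0,t)=E\prod_j(1-|t_j|/\delta_j)_+$. Differentiating twice in each $t_j>0$, as in [12], shows that the $\delta_j$ are independent with density $\delta e^{-\delta}$. Therefore RB, the Mondrian process and all other box schemes satisfy
$$
E[V^2]=6^d,\qquad E[1/V]=1. \tag{2}
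$$

## 3. Perfect Balance of Random Binning

The kernel is a product over coordinates, so it suffices to partition the line into sets of measure $2$ with collision probability $e^{-|t|}$. We first find a law of such sets with the right correlations. We then give two ways to fit sets together, and finally combine them.

### 3.1 Tiles with Two Pieces

A *tile* of shape $(a,g)\in[0,2]\times[0,\infty)$ is a translate of
$$
T(a,g)=[0,a)\cup[a+g,\,2+g).
$$
It has measure $2$ and *gap* $g$. We identify the shape $(a,g)$ with its mirror image $(2-a,g)$. For a finite measure $m$ on shapes, define the signed measure
$$
\Sigma[m]=\int\big(\delta_a+\delta_{2-a}+\delta_g+\delta_{2+g}-\delta_{a+g}-\delta_{2-a+g}\big)\,dm(a,g),
$$
where $\delta_x$ now denotes a point mass. Adding up the overlaps of the pieces gives, for $t\ge0$,
$$
\int\big|T\cap(T+t)\big|\,dm=\int (x-t)_+\,\Sigma[m](dx). \tag{3}
$$

In a stationary partition into tiles, the tiles have intensity $1/2$. If their shapes have law $m$, Campbell's formula says that the collision probability at distance $t$ is half of (3). We therefore need
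$$
\Sigma[m]=2e^{-x}\,dx\quad\text{on }(0,\infty). \tag{4}
$$

Let $r\ge0$ be a function on $[0,\infty)$, extended by zero, with integral $|r|$. Write $U_r=\frac12da\;r(g)\,dg$, so that under $U_r$ the length $a$ is uniform and independent of the gap. The density of $\Sigma[U_r]$ is
$$
|r|\,\mathbf 1_{[0,2]}(x)+r(x)+r(x-2)-\int_{x-2}^{x}r. \tag{5}
$$

**Lemma 1.** *The law $U_{e^{-g}}$ satisfies (4).*

*Proof.* For $x<2$, (5) equals $1+e^{-x}-(1-e^{-x})$. For $x>2$, it equals $e^{-x}+e^{2-x}-(e^{2-x}-e^{-x})$. Both are $2e^{-x}$. ∎

Lemma 1 does not yet give a partition, since every gap must be filled exactly by pieces of other tiles. We will tile the line with a different law that has the same $\Sigma$.

### 3.2 Pairs and Chains

For $u,v\in[0,2]$, a *pair* consists of four consecutive intervals of lengths
$$
2-u,\quad v,\quad u,\quad 2-v .
$$
The first and third form one tile, and the second and fourth form another. Up to mirror image their shapes are $(u,v)$ and $(v,u)$, and together they fill an interval of length $4$. Hence every symmetric probability density on $[0,2]^2$ is the shape law of a row of independent pairs.

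**Lemma 2.**

*(i) Let $r\ge0$ be supported on $[0,2]$, with $r(g)+r(2-g)$ a positive constant there. Then the symmetric density $r(u)r(v)/|r|$ equals $U_r$ as a measure on shapes.*

*(ii) Let $q(g)=(1-g/2)_+^2$ and*
$$
\psi(u,v)=\tfrac18\big[(2-u-v)(4-u-v)+2uv\big]\,\mathbf 1\{u,v\ge0,\ u+v\le2\}.
$$
*Then $\psi\ge0$ is symmetric, has mass $|q|=2/3$, and satisfies $\Sigma[\psi]=\Sigma[U_q]$.*

*Proof.* (i) Integrating over $[0,2]$ shows that the constant is $|r|$. Averaging the density over $u\mapsto2-u$ therefore gives $\frac12r(v)$.

(ii) Under $8\psi$, direct integration gives the following densities for $0<x<2$.

| Variable | Density |
|---|---|
| $u$ or $v$, at $x$ | $p(x)=\frac{20}3-4x-x^2+\frac23x^3$ |
| $2-u$, at $x$ | $3x^2-\frac23x^3$ |
| $u+v$, at $x$ | $8x-6x^2+\frac43x^3$ |
| $2-u+v$, at $x$ | $x^2$ |
| $2-u+v$, at $2+x$ | $(2-x)^2$ |

The mass of $8\psi$ is $\int_0^2p=16/3$. The density of $8\Sigma[\psi]$ at $x$ is
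$$
2p(x)+\big(3x^2-\tfrac23x^3\big)-\big(8x-6x^2+\tfrac43x^3\big)-x^2=2(2-x)^2+\tfrac23(2-x)^3 .
$$
At $2+x$ it is
$$
p(x)-(2-x)^2=2(2-x)^2-\tfrac23(2-x)^3 .
$$
By (5), the density of $\Sigma[U_q]$ is $q(x)+\int_x^2q$ at $x$ and $q(x)-\int_x^2q$ at $2+x$. Multiplied by $8$, these are the two expressions above. Both measures vanish beyond $4$. ∎

Pairs have gaps of at most $2$. For longer gaps we use a *chain*. Given numbers $a_n\in[0,2]$, $n\in\mathbb Z$, lay intervals $I_n$ of length $a_n$ and $I_n'$ of length $2-a_n$ in the order
$$
\dots,\ I_n,\ I'_{n-1},\ I_{n+1},\ I'_n,\ I_{n+2},\ I'_{n+1},\ \dots
$$
Then $I_n\cup I_n'$ is a tile of shape $(a_n,\ 2+a_{n+1}-a_{n-1})$. The coupling in the next proof is a special case of a theorem of Mao, Wang and Wang [9] on sums of two uniform variables. We give it explicitly.

**Lemma 3.** *Let $r$ be a probability density on $[0,4]$ with mean $2$, nondecreasing on $(0,2)$ and nonincreasing on $(2,4)$. Then there is a stationary sequence $(a_n)$ whose chain has shape law $U_r$.*

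*Proof.* It suffices to find $a,a'$, each uniform on $[0,2]$, such that $2+a'-a$ has density $r$. Indeed, let $(a_{2n})$ and $(a_{2n+1})$ be independent stationary Markov chains whose consecutive terms are distributed as $(a,a')$. Then $a_n$ is uniform and independent of $a_{n+1}-a_{n-1}$, as required.

After rescaling, we must write $\xi=(g-2)/2$, with $g\sim r$, as a difference of two uniform variables on $[0,1]$. By monotonicity, the law of $\xi$ has the form
$$
\int \mathrm{Unif}[0,x]\,\mu_+(dx)+\int \mathrm{Unif}[-y,0]\,\mu_-(dy)
$$
for measures $\mu_\pm$ on $(0,1]$. Since $E\xi=0$, they have the same first moment $\mu_1>0$. The law of $\xi$ is thus the mixture, with weights $(x+y)\mu_+(dx)\mu_-(dy)/\mu_1$, of the laws
$$
\frac y{x+y}\,\mathrm{Unif}[0,x]+\frac x{x+y}\,\mathrm{Unif}[-y,0]. \tag{6}
$$

To realize (6), put $t=xy/(x+y)$ and $Z=x+y-xy$. Choose one of four segments as follows, and then choose a uniform point on it.

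| Segment | Probability |
|---|---|
| $(0,x)$ to $(t,t)$ | $xt/Z$ |
| $(y,0)$ to $(t,t)$ | $yt/Z$ |
| $(y,0)$ to $(1,1)$ | $x(1-y)/Z$ |
| $(0,x)$ to $(1,1)$ | $y(1-x)/Z$ |

Since $y-t=yt/x$, the first three segments give the first coordinate density $x/Z$ on $[0,t]$, $[t,y]$ and $[y,1]$, respectively. The fourth adds $y(1-x)/Z$ on all of $[0,1]$, for a total of $1$. The second coordinate is uniform by symmetry.

The second coordinate minus the first is uniform on $[0,x]$ along the segments from $(0,x)$, and uniform on $[-y,0]$ along the other two. Its mean is zero, which forces the weights in (6). ∎

Each tile in a pair or a chain has a *slot*: a boundary point that separates its own two pieces and those of no other tile. In a pair, the slots are the first and third interior boundaries. In a chain, the slot of tile $n$ lies between $I'_{n-1}$ and $I_{n+1}$. Inserting $j$ whole pairs at a slot lengthens that gap by $4j$ and changes no other shape. So we only need to match the gap law modulo $4$.

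### 3.3 Assembling the Partition

Let $C=1/(1-e^{-4})$ and $c=2C/e$. Then $1<C<1.019$ and $0.73<c<0.75$. An exponential variable reduced modulo $4$ has density $Ce^{-g}$ on $[0,4)$.

**Lemma 4.** *On $[0,4)$ we can write $Ce^{-g}=cq+r_2+r_3$, where $r_2$ satisfies the hypothesis of Lemma 2(i) and $r_3/|r_3|$ satisfies that of Lemma 3.*

*Proof.* The function $W(y)=c(\cosh y-1-y^2/2)$ increases on $[0,1]$ from $0$ to a value below $0.033$. Define
$$
r_3(g)=\begin{cases}\theta,&0\le g\le1,\\ \theta+W(g-1),&1<g\le2,\\ Ce^{-g},&2<g<4,\end{cases}
\qquad 2\theta=C(e^{-2}-3e^{-4})-\int_0^1(1-y)W(y)\,dy .
$$
This choice of $\theta$ gives $\int(g-2)r_3=0$. Since $0.08<C(e^{-2}-3e^{-4})<0.082$, we have $0<\theta<0.041$. So $r_3$ is as required, and $r_3<0.074$ on $[0,2]$.

Put $r_2=Ce^{-g}-cq-r_3$, which vanishes on $(2,4)$. On $[0,2]$ the derivative of $Ce^{-g}-cq$ is $(C/e)(2-g-e^{1-g})\le0$. Hence $Ce^{-g}-cq\ge Ce^{-2}>0.13$ there, and $r_2>0$. Finally, for $0\le y\le1$,
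$$
r_2(1+y)+r_2(1-y)=c\cosh y-\frac c2(1+y^2)-2\theta-W(y)=\frac c2-2\theta .\qquad∎
$$

For $g\in[0,4)$ define
$$
\pi_j(g)=\frac{e^{-g-4j}}{r_2(g)+r_3(g)}\quad(j\ge1),\qquad \pi_0(g)=\frac{e^{-g}-cq(g)}{r_2(g)+r_3(g)} .
$$
These numbers sum to $1$ by Lemma 4, and they are nonnegative because $q(g)\le e^{-g}$. For $i=2,3$ let $n_i=\int r_i(g)\sum_jj\,\pi_j(g)\,dg$. Then
$$
n_2+n_3=\int_0^\infty\lfloor g/4\rfloor e^{-g}dg=C-1 .
$$
Consequently
$$
p_1=\tfrac23c-2(C-1),\qquad p_2=|r_2|+2n_2,\qquad p_3=|r_3|+2n_3
$$
are positive and sum to $1$.

**Algorithm 1 (Balanced Binning).** Perform steps 1–4 independently for each coordinate, and return the product of the $d$ partitions.

1. Draw $i\in\{1,2,3\}$ with probability $p_i$.
2. If $i=1$, lay independent pairs with density $\frac32\psi$. If $i=2$, lay independent pairs with density $r_2(u)r_2(v)/|r_2|^2$. If $i=3$, lay the chain of Lemma 3 for $r_3/|r_3|$.
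3. If $i\ne1$, treat each tile from step 2 independently. Draw $j$ with probability $\pi_j(g)$, where $g$ is its gap, and insert at its slot $j$ independent pairs with density $\frac32\psi$.
4. Choose the origin so that the partition is stationary.

Step 4 is the standard Palm inversion [13, Chapter 8]. Suppose that a stationary sequence of segments, with lengths $\ell_n>0$ of finite mean, is laid end to end, and that each tile is assigned to a segment consistently with shifts. Bias the law by $\ell_0$ and put the origin uniformly in segment $0$. The resulting partition is stationary. Tiles with shapes in a given set then have intensity equal to their expected number per segment, under the original law, divided by $E\ell_0$.

For $i=1,2$, a segment is a pair together with its insertions. For $i=3$, segment $n$ consists of $I_n$, $I'_{n-1}$ and the insertions at the slot of tile $n$. It is assigned tile $n$ and the inserted tiles. In every case $E\ell_0$ is twice the expected number of assigned tiles.

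**Theorem 1.** *BB is a stationary scheme for the Laplacian kernel, and each of its bins has volume exactly $2^d$.*

*Proof.* Every tile has measure $2$, so it remains to verify (4) for the shape law $m$ in one coordinate.

For $i=2,3$, the original and inserted tiles occur in the ratio $|r_i|:2n_i$. By the choice of $p_i$, they contribute masses $|r_i|$ and $2n_i$ to $m$. Hence the tiles of all $\psi$-pairs have total mass $p_1+2n_2+2n_3=\frac23c$, and they contribute the measure $c\psi$.

By Lemmas 2(i) and 3, the remaining tiles contribute $U_{r_2+r_3}$ if their gaps are measured before step 3. That step replaces $g$ by $g+4j$, with $j$ independent of $a$ given $g$. By the definition of $\pi_j$, it turns this measure into $U_{e^{-g}-cq}$. Therefore
$$
m=c\psi+U_{e^{-g}-cq}. \tag{7}
$$
Lemma 2(ii) gives $\Sigma[m]=\Sigma[U_{e^{-g}}]$, and Lemma 1 gives (4). ∎

Note that BB has one cut point per unit length in each coordinate, as RB does. A sample is hashed by $d$ look-ups in sorted lists of cut points. For later use, $\iint v\,\psi=\frac{11}{30}$ and $\int gq=\frac13$, so (7) gives the mean gap
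$$
\bar g=1+c/30<1.025. \tag{8}
$$

Note also that not every RB kernel can be balanced. Take $k(t)=\frac12(1-|t|)_++\frac12(1-|t|/2)_+$ on the line. A stationary balanced partition would have bins $b$ of measure $\int k=3/2$, and $\hat k=\frac23E|\hat{\mathbf 1}_b|^2$. Since $\hat k(2\pi n)=0$ for integers $n\ne0$, the function $\sum_{n\in\mathbb Z}\mathbf 1_b(x+n)$ would equal $3/2$ almost everywhere. This is impossible for an integer-valued function.

## 4. Faster Convergence of Balanced Binning

We now compare schemes by the constant in their $O(1/R)$ rate. As in [14], the constant is not allowed to depend on $\lambda$.

**Definition 2.** The *convergence constant* $\Lambda$ of a scheme is the least number such that
$$
E\Big[\min_wF_R(w)\Big]-F(f)\le\frac{\beta M\Lambda\,\|f\|_{\mathcal H}^2}{2R} \tag{9}
$$
for all $f\in\mathcal H$, $R\ge1$ and $\lambda>0$, all losses as in Section 2.1, and all data laws in which $x$ has density at most $M$.

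**Theorem 2.** *BB has $\Lambda\le2^d$. Every scheme has $\Lambda\ge2^d-1$. Every box scheme has $\Lambda\ge3^d-2^d$.*

*Proof.* For a finite signed measure $\alpha$, put $f=\int k(\cdot,t)\,\alpha(dt)$ and $f_\Pi=\sum_b\alpha(b)\mathbf 1_b$. The collision property gives
$$
Ef_\Pi=f,\qquad E\sum_b\alpha(b)^2=\|f\|_{\mathcal H}^2 .
$$
The weights $w_b=\alpha(b)/\sqrt R$ thus satisfy $E\|w\|^2=\|f\|_{\mathcal H}^2$. Their predictor $\hat f$ is the average of $R$ independent copies of $f_\Pi$.

*Upper bound.* By smoothness of the loss and unbiasedness of $\hat f$,
$$
E\,F_R(w)-F(f)\le\frac{\beta M}{2R}\int\operatorname{Var}f_\Pi(x)\,dx\le\frac{\beta M}{2R}\,E\sum_b\alpha(b)^2\operatorname{vol}(b).
$$
For BB the last expectation is $2^d\|f\|^2_{\mathcal H}$. Such functions $f$ are dense in $\mathcal H$ and $F$ is continuous, so $\Lambda\le2^d$.

*Lower bounds.* Let $\alpha$ have a bounded density $\alpha'$ supported in a cube $Q$. Let $x$ be uniform on $Q$, so that $M=1/|Q|$, and take the square loss, for which $\beta=1$. Let $K$ and $\hat K$ be the integral operators of $k(x,x')$ and $z(x)^Tz(x')$ on $L^2$ of the data law. Put
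$$
G=(K+\lambda)^{-1},\qquad \hat G=(\hat K+\lambda)^{-1},\qquad \Delta=\hat K-K .
$$
Choose the label function $y=(K+\lambda)|Q|\alpha'$. Then $f$ minimizes $F$, and
$$
F(f)=\tfrac\lambda2\langle y,Gy\rangle,\qquad\min F_R=\tfrac\lambda2\langle y,\hat Gy\rangle,\qquad\Delta Gy=\hat f-f .
$$
We have $\hat G=G-G\Delta G+G\Delta\hat G\Delta G$. Since $E\Delta=0$ and $0\preceq\hat K\preceq I$, it follows that
$$
E[\min F_R]-F(f)\ge\frac{\lambda}{1+\lambda}\cdot\frac{M}{2R}\int_Q\operatorname{Var}f_\Pi(x)\,dx. \tag{10}
$$
Letting $\lambda\to\infty$ and $Q\uparrow\mathbb R^d$ yields
$$
\Lambda\|f\|_{\mathcal H}^2\ge\int\operatorname{Var}f_\Pi(x)\,dx .
$$

First let $\alpha$ be the uniform probability measure on a cube shrinking to $0$. Then $\|f\|_{\mathcal H}\to1$. Moreover $f_\Pi(x)\in[0,1]$ converges in mean to the indicator that $x$ and $0$ collide. Fatou's lemma gives $\Lambda\ge\int(k-k^2)=2^d-1$.

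For a box scheme, let $\alpha$ be Lebesgue measure on $[0,\ell]^d$. Then $0\le f\le2^d$ and $\|f\|_{\mathcal H}^2\le(2\ell)^d$. Let $V_s$ be the volume of the part of the origin's bin inside $[-s,s]^d$. By stationarity, $\operatorname{Var}f_\Pi(x)\ge E[V_s^2]-4^d$ for $x\in[s,\ell-s]^d$. Letting $\ell\to\infty$ and then $s\to\infty$, (2) gives $\Lambda\ge(6^d-4^d)/2^d$. ∎

For the same guarantee (9), a box scheme thus needs at least $(3/2)^d-1$ times as many partitions as BB. By (2), it then has at least $3^d-2^d$ times as many features per unit volume. This compares worst cases over $\lambda$ and the labels, and a particular problem may be easier for either scheme.

Note how this relates to Theorem 1 of [14], whose rate has the factor $1/E[1/\nu]$. Its proof assumes that $1/\nu$ is nonnegatively correlated with the size of a block gradient, which is automatic when $\nu$ is constant. For grids and uniform data on $Q$ we have $E[1/\nu]\ge|Q|\,E[1/V]=|Q|$. The population, L2-regularized form of that rate would therefore give (9) with $\Lambda$ replaced by $2+o(1)$ as $R\to\infty$. Since (10) holds for every $R$, this is false for $d\ge2$.

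## 5. Number of Non-Empty Bins on Arbitrary Data

We now drop all assumptions on the data. Let $X$ be finite and non-empty, with kernel matrix $K_X$. Its *magnitude* [8] and *maximum diversity* are
$$
\operatorname{Mag}(X)=\mathbf 1^TK_X^{-1}\mathbf 1,\qquad\operatorname{Div}(X)=\max_{\mu}\frac1{\mu^TK_X\mu},
$$
where $\mu$ ranges over probability vectors. By [10, Theorem 4.1 and Proposition 4.4],
$$
\begin{aligned}
\operatorname{Mag}(X)&=\inf\{\|f\|^2_{\mathcal H}:f=1\text{ on }X\},\\
\operatorname{Div}(X)&=\inf\{\|f\|^2_{\mathcal H}:f\ge1\text{ on }X\}.
\end{aligned}\tag{11}
$$
In particular $\operatorname{Div}\le\operatorname{Mag}$.

### 5.1 Bounds for Every Scheme

**Theorem 3.** *For every scheme and every $X$,*
$$
\operatorname{Mag}(X)\le\kappa(X)\le(1+\sqrt2)^d\operatorname{Div}(X).
$$
*For BB, the base $1+\sqrt2$ can be replaced by $2.1$.*

*Proof.* The lower bound is a second-moment identity. Regard $\alpha=K_X^{-1}\mathbf 1$ as a signed measure on $X$. Both $\sum_b\alpha(b)$ and $E\sum_b\alpha(b)^2$ equal $\operatorname{Mag}(X)$. Hence
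$$
\kappa(X)-\operatorname{Mag}(X)=E\sum_{b\cap X\ne\emptyset}(\alpha(b)-1)^2\ge0 .
$$

For the upper bounds, we show that every $u\in C_c^\infty$ with $u\ge1$ on $X$ satisfies
$$
\kappa(X)\le\sum_{S\subseteq[d]}A^{d-|S|}B^{|S|}\,\|\partial_Su\|_{L^1}. \tag{12}
$$
Here $(A,B)=(1,\frac12)$ for every scheme, and $(A,B)=(\frac12,\,0.757)$ for BB.

*Every scheme.* Moving a point by distance $\varepsilon$ changes $\kappa$ by at most $\varepsilon$. So we may assume that $X\subset h\mathbb Z^d$ for all small dyadic $h$. Let $\nabla_S$ be the product of the forward differences of step $h$ in the coordinates of $S$.

For a finitely supported $v$ on the lattice, the sum of $\nabla_{[d]}v$ over each of the $2^d$ disjoint orthants at $x$ is $\pm v(x)$. Thus $\max|v|\le2^{-d}\sum_x|\nabla_{[d]}v(x)|$. We apply this to $v=u\mathbf 1_b$, using
$$
\nabla_{[d]}(u\mathbf 1_b)(x)=\sum_S\nabla_Su(x)\;\nabla_{[d]\setminus S}\mathbf 1_b\Big(x+h\sum_{j\in S}e_j\Big).
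$$
Differences of indicators are integers, so their absolute values are at most their squares. The expected squares are determined by the kernel. For $J\subseteq[d]$ this gives
$$
E\sum_b|\nabla_J\mathbf 1_b(x)|\le E\sum_b\big(\nabla_J\mathbf 1_b(x)\big)^2=(2-2e^{-h})^{|J|}\le(2h)^{|J|}.
$$
Therefore
$$
\kappa(X)\le E\sum_b\max|u\mathbf 1_b|\le\sum_S2^{-|S|}h^{d-|S|}\sum_x|\nabla_Su(x)|,
$$
and letting $h\to0$ gives (12).

*BB.* For $x$ in an interval $[l,r]$,
$$
u(x)=\tfrac12u(l)+\tfrac12u(r)+\tfrac12\int_l^r\operatorname{sgn}(x-t)\,u'(t)\,dt .
$$
Apply this identity in each coordinate of the smallest closed box containing a bin, take absolute values, and sum over bins. In one coordinate, the tiles have intensity $\frac12$ and their convex hulls $[l,r]$ have mean length $2+\bar g$. The random measures $\frac12\sum(\delta_l+\delta_r)$ and $\frac12\sum\mathbf 1_{[l,r]}\,dt$ therefore have means $\frac12dt$ and $\frac14(2+\bar g)\,dt$. Independence of the coordinates and (8) give (12).

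*Conclusion.* Take $f\in C_c^\infty$ with $f\ge1$ on $X$. Put $u=f^2$ and $\zeta_S=\|\partial_Sf\|_{L^2}$. The Leibniz rule and the Cauchy–Schwarz inequality give $\|\partial_Su\|_{L^1}\le\sum_{J\subseteq S}\zeta_J\zeta_{S\setminus J}$. By (12) and (1),
$$
\kappa(X)\le\zeta^T\begin{pmatrix}A&B\\B&0\end{pmatrix}^{\otimes d}\zeta\le\Big(A+\sqrt{A^2+4B^2}\Big)^d\|f\|_{\mathcal H}^2 .
$$
The base is $1+\sqrt2$ in the first case and below $2.1$ in the second. Taking the infimum over $f$ completes the proof, by (11) and the density of $C_c^\infty$. ∎

Note that the magnitude of a compact set is the supremum over its finite subsets, and that $\operatorname{Div}$ is monotone under inclusion. So $\operatorname{Div}\le\operatorname{Mag}\le2.1^d\operatorname{Div}$ holds for all compact subsets of $\ell_1^d$. For any compact metric space, the upper and lower growth exponents of $\operatorname{Div}(tX)$ as $t\to\infty$ are the upper and lower Minkowski dimensions [10, Section 7]. The same is therefore true of $\operatorname{Mag}(tX)$ in $\ell_1^d$.

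### 5.2 Worst-Case Data

The *overhead* of a scheme is $\Gamma=\sup_X\kappa(X)/\operatorname{Mag}(X)$. Theorem 3 gives $\Gamma\le(1+\sqrt2)^d$. The next theorem shows that RB is, up to a polynomial factor, the worst scheme in this respect. It also shows that an exponential overhead cannot be avoided.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that*
$$
\Gamma\ge\frac{c_0}{d^3}\Big(\frac{1+\sqrt5}2\Big)^d\ \text{ for every scheme},\qquad
\Gamma\ge\frac{c_0}{d^3}\,(1+\sqrt2)^d\ \text{ for every box scheme}.
$$

*Proof.* Let $h=1/d$ and $Y=\{ih:i\in\mathbb Z,\ |i|\le d^2\}$. For a constant $\eta>0$ let $f(x)=e^{-\eta\|x\|_1}$. By (1), $\|f\|_{\mathcal H}^2=\big((1+\eta^2)/(2\eta)\big)^d$. We estimate in two ways the quantity
$$
\Phi=E\sum_b\max_{b\cap Y^d}f^2=\int_0^1\kappa(X_t)\,dt,\qquad X_t=\{x\in Y^d:f(x)^2>t\},
$$
where an empty maximum is zero.

The set $Y^d$ splits into $d^3+1$ level sets of $\|x\|_1$. If $f$ has the value $f_O$ on a level set $O$, then (11) gives $f_O^2\operatorname{Mag}(O)\le\|f\|^2_{\mathcal H}$. Hence
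$$
\Phi\le\sum_Of_O^2\,\kappa(O)\le(d^3+1)\,\Gamma\,\|f\|_{\mathcal H}^2. \tag{13}
$$

For the other direction, write $|x|_0$ for the number of non-zero coordinates of $x$. An *inward neighbor* of $x$ is obtained by moving one non-zero coordinate a step $h$ toward $0$. Each $X_t$ is closed under such moves. We claim that
$$
\kappa(X_t)\ge\sum_{x\in X_t}\tau^{|x|_0}, \tag{14}
$$
with $\tau=1-e^{-h}$ for box schemes and $\tau=\tanh(h/2)$ for all schemes.

A box that meets $X_t$ contains exactly one point of $X_t$ that has no inward neighbor in the box. Moreover, a box containing $x$ contains several given inward neighbors exactly when it contains the point obtained by making all those moves. By inclusion–exclusion, $x$ is the distinguished point of its bin with probability $(1-e^{-h})^{|x|_0}$. This proves (14) for box schemes.

For a general scheme, we compute $\operatorname{Mag}(X_t)$. In one coordinate put $\epsilon_0=\delta_0$, and for $y\ne0$ put $\epsilon_y=\delta_y-e^{-h}\delta_{y^-}$, where $y^-$ is the inward neighbor of $y$. The function $k(\cdot,y)-e^{-h}k(\cdot,y^-)$ vanishes on the closed half-line from $y^-$ that does not contain $y$. So the $\epsilon_y$ are orthogonal in the inner product defined by $k$. For $y\ne0$, $\epsilon_y$ has total mass $1-e^{-h}$ and squared norm $1-e^{-2h}$.

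The products $\epsilon_x=\bigotimes_j\epsilon_{x_j}$, for $x\in X_t$, are supported in $X_t$. They therefore form an orthogonal basis of $\mathbb R^{X_t}$, and
$$
\operatorname{Mag}(X_t)=\sum_{x\in X_t}\frac{(\mathbf 1^T\epsilon_x)^2}{\epsilon_x^TK_{X_t}\epsilon_x}=\sum_{x\in X_t}\tanh(h/2)^{|x|_0}.
$$
Now (14) follows from Theorem 3.

Integrating (14) over $t$ gives
$$
\Phi\ge\Big(1+2\tau\sum_{i=1}^{d^2}e^{-2\eta ih}\Big)^d=\Big(1+\frac{\tau d}{\eta}+O(1/d)\Big)^d .
$$
For box schemes $\tau d=1+O(1/d)$. Comparing with (13), $d^3\Gamma$ is at least a constant times $\big(2(1+\eta)/(1+\eta^2)\big)^d$. At $\eta=\sqrt2-1$ this base is $1+\sqrt2$.

For general schemes $\tau d=\frac12+O(1/d)$, and the base is $(1+2\eta)/(1+\eta^2)$. At $\eta=(\sqrt5-1)/2$ it is $(1+\sqrt5)/2$. ∎

## 6. Conclusions

The uneven bins of RB come from using boxes, and the Laplacian kernel does not require them. Allowing two intervals per coordinate gives an exact scheme whose bins all have the same volume. It has the fewest bins per unit volume among stationary schemes and a nearly optimal convergence constant. On arbitrary data, the kernel matrix determines the number of non-empty bins up to a factor $(1+\sqrt2)^d$, and RB shows that this base is sharp.

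Our results are theoretical, and we have not measured the gain on real data. Two questions remain open. The best base of the overhead is only known to lie between $(1+\sqrt5)/2$ and $2.1$. We also do not know whether the Euclidean kernel $e^{-\|x-x'\|_2}$ admits bins of equal volume for $d\ge2$.
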